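# Age of Changed Information Without a Source Model: Constant-Factor Optimal Scheduling of Independent Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Changed Information (AoCI) is the time since a destination last received an update whose content differed from the preceding one. The known optimal policies serve a single sensor and need a model of its source. We show that, up to an absolute constant, the model is unnecessary, even in a network. Consider independent, stationary, irreducible finite-state Markov sources and memoryless erasure channels, with at most $m$ updates per slot. We give a policy that uses only the current AoCI values and no statistics of the sources or channels. Its weighted AoCI plus update cost is at most 316 times that of the best destination-driven policy that knows all the statistics. The sources may be periodic or irreversible, with any number of states. We also determine the optimal cost, up to constant factors, from the return probabilities. If these do not depend on the state, the factor is 16 under any interference constraint. Other kinds of information are worth more than the model. With $N$ sensors, ignoring the content of the updates can cost a factor $\Omega(N)$. For one sensor with update cost $c$ and success probability $p$, the worst-case loss against a genie that sees the source is $\Theta(1+(cp)^{1/4})$, and our policy attains this order on every source.

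**Index Terms:** Internet of things, information freshness, age of changed information, Markov sources, proportional fairness.

## I. Introduction

Many Internet of Things (IoT) services act on status updates sent by simple sensors. The Age of Information (AoI) [1] measures the freshness of these updates but disregards what they say. The Age of Synchronization [2] and the Age of Incorrect Information [3] take content into account, but their values depend on source states that the destination has not seen. See [4] for a recent survey.

Wang, Lin, Xu, Sun and Chen [5], [6] proposed the AoCI as a content-aware metric that the destination can compute. For one sensor and a known Markov source with uniform stationary distribution, they formulated a Markov decision process (MDP). They gave a sufficient condition for updating to be optimal, and found the optimal threshold for equiprobable transitions.

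Although the metric needs only the received packets, these policies also need the return probabilities of the source and the reliability of the channel. With several sensors, the problem moreover becomes a partially observed restless bandit. Three lines of work bear on these difficulties.

- *AoI scheduling.* Stationary randomized policies are within a factor of two of optimal for a shared channel [7] and under general interference [8]. They are tuned to known channel statistics. Their analysis uses the fact that every delivery resets the age, which fails for the AoCI.
- *Destination-driven monitoring.* Query policies for Markov sources have been optimized for change detection [9], binary freshness [10] and the Age of Incorrect Information [11], [12]. A natural greedy query rule can have an unbounded competitive ratio [13]. Some restless bandits with known parameters admit constant-factor approximations [14]. None of these results concerns the AoCI.
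- *Learning.* Regret bounds are available for unknown Poisson change rates [15] and unknown channel reliabilities [16]. For a general Markov source, the unknown object is an entire sequence of return probabilities for each state.

We know of no earlier performance guarantee for the AoCI with several sensors or with an unknown source.

In this paper, we ask what the destination needs to know besides the AoCI itself. A large AoCI can mean that the source has not moved, that it makes brief excursions which the samples miss, or that the channel is poor. These causes call for very different sampling rates. We prove that one rule, which never tries to tell them apart, is good for all of them. The contributions are as follows.

- We introduce the *AoCI-proportional* (AP) policy. For independent finite Markov sources and at most $m$ updates per slot, it is within a factor of 316 of optimal. The proof also characterizes the optimal cost up to constants (Theorem 1).
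- For sources with uniform stationary distribution, as assumed in [5], a constant factor holds under any interference constraint. It is 16 when the return probabilities do not depend on the state (Theorem 2). For uniform sources, ignoring content also costs only a constant factor. For general sources it can cost a factor linear in the number of sensors (Theorem 3).
- For one sensor, we find the exact order of the worst-case loss against a genie-aided policy. The AP policy attains it without any Markov assumption (Theorem 4).

The AP policy is weighted proportional fairness [17] with AoCI weights. Im, Kulkarni and Munagala [18] used proportional fairness and its optimality condition to schedule jobs of unknown size, and we borrow that idea. The main new ingredients are a lower bound that examines each source only at its visits to one state, and a matching upper bound that tolerates arbitrary fluctuations of the sampling probability.

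Section II describes the system. Section III presents the policy and the main theorem. Section IV studies two special cases, Section V treats the genie-aided baseline, and Section VI concludes. All proofs are in the Appendix.

## II. System Overview

### A. System Model

A destination monitors $N$ sensors in slots $t=1,2,\ldots$. Sensor $i$ observes a stationary irreducible Markov chain $X_i(t)$ on a finite set of at least two states. The chain has transition matrix $P_i$ and stationary distribution $\mu_i$.

In each slot the destination asks a set of sensors to sample and transmit. We write $a_i(t)=1$ if sensor $i$ is asked, and $a_i(t)=0$ otherwise. An update of sensor $i$ costs $c_i\ge0$. It is delivered at the end of the slot if $h_i(t)=1$, where the $h_i(t)$ are independent Bernoulli variables with mean $p_i\in(0,1]$. Otherwise it is discarded. The sources, the channels and the destination's randomization are mutually independent.

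The chosen set must belong to a family $\mathcal F$ that contains all singletons and is closed under taking subsets. Let $\mathcal R$ be the convex hull of the indicator vectors of its members. In an *$m$-channel network*, $\mathcal F$ consists of all sets of at most $m$ sensors, so that $\mathcal R=\{q\in[0,1]^N:\sum_iq_i\le m\}$.

### B. Freshness Metric

At the beginning of slot $t$, let $\delta_i(t)\ge1$ be the AoI and let $\hat X_i(t)=X_i(t-\delta_i(t))$ be the last delivered value. A *reset* occurs in slot $t$ if an update is delivered and $X_i(t)\ne\hat X_i(t)$. As in [5], the AoCI evolves by

$$
\Delta_i(t+1)=\begin{cases}1,&\text{if sensor } i \text{ has a reset in slot } t,\\ \Delta_i(t)+1,&\text{otherwise.}\end{cases}
$$

We do not truncate the ages. Initially $X_i(0)$ is known and $\Delta_i(1)=\delta_i(1)=1$.

### C. Problem Formulation

A *destination-driven* policy chooses the set in slot $t$, possibly at random, from the history $\mathcal G_t$ of earlier decisions and delivered packets. Given weights $w_i>0$, its cost is

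$$
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E\big[w_i\Delta_i(t)+c_ia_i(t)\big].
$$

Let $J^*$ be the infimum over all such policies, which may depend on every $P_i$ and $p_i$. The objective of [5] is the case $N=1$, $w_1=1$, $c_1=\omega C_u$.

A policy is *content-blind* if it ignores the values in the packets. Every policy based on the AoI alone is content-blind. Let $J_{\rm blind}$ be the infimum over this class, again with full knowledge of the statistics.

Put $g_{i,x}(u)=1-P_i^u(x,x)$ and $g_i(t)=g_{i,\hat X_i(t)}(\delta_i(t))$. Let $q_i(t)=\Pr(a_i(t)=1\mid\mathcal G_t)$. The likelihood of a history depends on the sources only through the delivered samples. Independence and the Markov property therefore give

$$
\begin{aligned}
&\Pr(X_i(t)\neq\hat X_i(t)\mid\mathcal G_t)=g_i(t),\qquad
\Pr(\text{delivery}\mid\mathcal G_t)=p_iq_i(t),\\
&\Pr(\text{reset}\mid\mathcal G_t)=p_iq_i(t)g_i(t).
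\end{aligned}\tag{1}
$$

## III. Model-Free Update Policy Design

### A. The AoCI-Proportional Policy

**Algorithm 1 (AP policy).** In each slot, compute

$$
q(t)=\arg\max_{q\in\mathcal R}\ \sum_i\big[w_i\Delta_i(t)\ln q_i-c_iq_i\big],
$$

and draw a set from $\mathcal F$ that contains each sensor $i$ with probability $q_i(t)$.

The maximizer is unique and has positive coordinates. In an $m$-channel network it is

$$
q_i(t)=\min\{1,\ w_i\Delta_i(t)/(c_i+\lambda)\},
$$

where $\lambda\ge0$ is the least value for which these numbers sum to at most $m$. With one channel and no update costs, a sensor is chosen with probability proportional to $w_i\Delta_i(t)$. In the system of [5], the rule is to update with probability $\min\{1,\Delta(t)/(\omega C_u)\}$.

The first-order optimality condition states that

$$
\sum_iw_i\Delta_i(t)\frac{y_i}{q_i(t)}\le\sum_iw_i\Delta_i(t)-\sum_ic_iq_i(t)+\sum_ic_iy_i\qquad\text{for all }y\in\mathcal R.\tag{2}
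$$

### B. Performance Analysis

Start source $i$ at $x$, let $R\ge1$ be its first return time to $x$, and set

$$
\gamma_{i,x}(u)=\sum_{v=1}^u\Pr(R>v).
$$

This function is determined by the return probabilities. It is concave and nondecreasing even when they oscillate, and it controls them as follows.

**Lemma 1.** Fix $i$ and $x$ and omit them from the notation.

(a) For $u,v\ge0$, we have $|g(u+v)-g(u)|\le g(v)$ and $g(u)\le\gamma(u)$.

(b) If $u\le\delta$ and $\gamma(u)\le\frac14$, then $g(\delta)\ge\frac35\gamma(u)$.

(c) If $\gamma(\delta)>\frac14$, then $\sqrt{g(\delta)}+\sqrt{g(\delta-1)}\ge\frac12$.

*Proof:* See Appendix A. ∎

For $\rho\in[0,1]$, define

$$
\ell_i(x,\rho)=\sup\Big\{\frac{\min\{u,1/\rho\}}{\gamma_{i,x}(u)}:\ u\in\{1,2,\ldots\},\ \gamma_{i,x}(u)\le\tfrac14\Big\},
$$

with $1/0=\infty$ and $\sup\emptyset=0$. Informally, this is the time needed to see a value other than $x$ at delivery rate $\rho$, in the regime where most samples repeat $x$.

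A *rate profile* $r$ consists of numbers $r_i(x)\in[0,1]$ whose means $\bar r_i=\sum_x\mu_i(x)r_i(x)$ form a vector in $\mathcal R$. Let

$$
L(r)=\sum_iw_i\sum_x\mu_i(x)\,\ell_i\big(x,p_ir_i(x)\big),\qquad
B(r)=\sum_i\frac{w_i}{p_i\bar r_i},\qquad
C(r)=\sum_ic_i\bar r_i .
$$

These terms account for repeated content, the AoI and the update cost, respectively. Set $V=\inf_r[L(r)+B(r)+C(r)]$. The constant profile $1/N$ shows that $V$ is finite.

The next lemma bounds the cost of every policy from below.

**Lemma 2.** Let $\pi$ be a destination-driven policy of finite cost. Along some sequence of horizons, the average AoCI of each sensor $i$ converges to a limit $D_i$, and its average probability of being asked, given $X_i(t)=x$, converges to a limit $r_i(x)$. These limits form a rate profile, and $A=\sum_iw_iD_i$ satisfies

$$
A+C(r)\le J(\pi),\qquad B(r)\le2A,\qquad L(r)\le\tfrac{16}3A .
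$$

If $\pi$ is content-blind, then $r_i(x)=\bar r_i$ for all $x$.

*Proof:* See Appendix B. ∎

For the upper bound, fix a horizon $T$ and write $\langle Y\rangle=\frac1T\sum_{t=1}^T\mathbb E\,Y(t)$.

**Lemma 3.** Fix a sensor and omit its index. Consider any destination-driven policy with $q(t)>0$ for all $t$. Let $r$ be a rate profile with $L(r)+B(r)<\infty$, and write $\ell(x)=\ell(x,pr(x))$. For any random variables $Z(t)\ge1$,

$$
4\langle\Delta\rangle\le\Big\langle\frac{\Delta\,\bar r}{q}\Big\rangle+\Big\langle\frac{\Delta\,r(X)}{Zq}\Big\rangle+\frac{156}{p\bar r}+30\,\langle Z\ell(X)\rangle .
$$

*Proof:* See Appendix C. ∎

After summing over the sensors, the first two terms on the right are controlled by (2). This gives the main result.

**Theorem 1.** For every $m$-channel network satisfying the assumptions of Section II,

$$
J({\rm AP})\le316\,J^*\qquad\text{and}\qquad\tfrac3{22}V\le J^*\le J({\rm AP})\le78\,V .
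$$

Moreover, the expected average cost of the AP policy over every finite horizon is at most $78V$.

*Proof:* See Appendix D. ∎

The constants do not depend on $N$, $m$, the weights, the costs, the channels or the sources. The last statement shows that the policy needs no learning period. The second shows that, up to constants, a source affects the optimal cost only through its return probabilities.

## IV. Special Case Study

### A. Case 1: Uniform Stationary Distribution

We first consider the sources of [5]. The MDP there uses a single return probability $p_r(\delta)$, which describes the dynamics exactly when $P^\delta(x,x)$ does not depend on $x$.

**Theorem 2.** Let $\mathcal F$ be arbitrary and let every $\mu_i$ be uniform.

(a) We have $J({\rm AP})\le263\,J^*$ and $J_{\rm blind}\le263\,J^*$.

(b) If $P_i^\delta(x,x)$ does not depend on $x$, for all $i$ and $\delta$, then $J({\rm AP})\le16\,J^*$. If it is also nonincreasing in $\delta$, then $J({\rm AP})\le8\,J^*$.

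*Proof:* See Appendix E. ∎

The factor 8 applies to the equiprobable source of [5], and the factor 16 applies to its periodic random walk.

### B. Case 2: Sources with Brief Alarms

Under a uniform distribution, a state that is rarely left is also slow to be re-entered. This excludes a source that rests in a normal state and raises brief alarms. For such sources, content can matter far more.

**Theorem 3.** For every $N\ge2$ there is a one-channel network with $w_i=p_i=1$, $c_i=0$ and identically distributed four-state sources in which

$$
J_{\rm blind}\ge\frac N{700}\,J({\rm AP}).
$$

*Proof:* See Appendix F. ∎

Knowing whether successive packets agree can thus be worth an unbounded factor, even to a destination that already knows the model.

## V. Comparison with Genie-Aided Policies

In [5], the optimal policy is compared numerically with a sample-at-change policy, which needs continuous sensing. We determine how large this gap can be. Let $N=1$ and $w_1=1$, and write $c=c_1$ and $p=p_1$. A *genie-aided* policy knows the entire source sequence, but learns $h(t)$ only after deciding in slot $t$. Let $J_{\rm genie}$ be the infimum of the cost over such policies.

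**Theorem 4.** (a) For every source process that is independent of the channel and of the policy's randomization, including every fixed sequence,

$$
J({\rm AP})\le\big(112+13(cp)^{1/4}\big)J_{\rm genie}.
$$

(b) If $cp\ge4$, there is an i.i.d. binary source with $J^*\ge\frac13(cp)^{1/4}J_{\rm genie}$.

*Proof:* See Appendix G. ∎

Hence no destination-driven policy improves on the worst-case order of the AP policy, even if it is given the source model.

## VI. Conclusion

For independent finite Markov sources sharing $m$ channels, scheduling in proportion to the AoCI is within an absolute constant of the optimum with full statistical knowledge. By contrast, comparing contents can be worth a factor $\Omega(N)$, and continuous sensing of one source is worth $\Theta(1+(cp)^{1/4})$ in the worst case.

We have not optimized the constants. Theorem 1 does not cover correlated sources, hidden Markov sources, or general Markov sources under arbitrary interference. The guarantees concern the AoCI cost, and we make no claim about estimation error.

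## Appendix

When a single sensor is considered, we omit its index and write time as a subscript. We use two counting facts.

First, if $n$ positive integers form at most $k$ strictly increasing runs, their sum is at least $n^2/(2k)$. For random $n$ and $k$, the Cauchy–Schwarz inequality then gives

$$
\mathbb E[\text{sum}]\ge\frac{(\mathbb En)^2}{2\,\mathbb Ek}.\tag{3}
$$

In particular, if the expected number of resets is at most $\nu T+o(T)$, the limiting average AoCI is at least $1/(2\nu)$. This is the argument used for the AoI in [7].

Second, let $e_t$ indicate a reset in slot $t$. The resets divide $\{1,\ldots,T\}$ into *cycles*, the last of which is cut at $T$. In a cycle of length $b$ the AoCI takes the values $1,\ldots,b$. Therefore

$$
\sum_{t\le T}e_t\Delta_t\le T,\qquad\sum_{t<T}e_t\Delta_t^2+\Delta_T^2\le2\sum_{t\le T}\Delta_t.\tag{4}
$$

### A. Proof of Lemma 1

Part (a) consists of classical facts about renewal sequences [19]. Conditioning on the state at time $v$ gives

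$$
P^v(x,x)P^u(x,x)\le P^{u+v}(x,x)\le P^v(x,x)P^u(x,x)+g(v),
$$

which implies the first inequality. Decomposing at the last visit to $x$ gives

$$
g(\delta)=\sum_{v=1}^{\delta}\big(1-g(\delta-v)\big)\Pr(R>v),\tag{5}
$$

which implies the second.

For (b), let $v\le u$. By (a), $g(\delta-v)\le g(\delta)+g(v)\le g(\delta)+\frac14$. Keeping only these terms in (5) yields $g(\delta)\ge(\frac34-g(\delta))\gamma(u)$. Hence

$$
g(\delta)\ge\frac{3\gamma(u)}{4(1+\gamma(u))}\ge\tfrac35\gamma(u).
$$

For (c), suppose first that $g(1)=\gamma(1)>\frac14$. Part (a) gives $g(\delta)+g(\delta-1)\ge g(1)$, and the claim follows. Otherwise, let $u$ be the largest integer with $\gamma(u)\le\frac14$, so that $1\le u<\delta$. Since $\gamma(u+1)\le2\gamma(u)$, we have $\gamma(u)>\frac18$. By (b), both $g(\delta)$ and $g(\delta-1)$ exceed $\frac3{40}>\frac1{16}$. ∎

### B. Proof of Lemma 2

For each sensor, let

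$$
r_T(x)=\frac1{\mu(x)T}\sum_{t\le T}\Pr(a_t=1,\ X_t=x)\in[0,1].
$$

These numbers and the averages $\langle\Delta_i\rangle$ are bounded, so they converge along a common subsequence. The vector $\bar r$ is a limit of averages of feasible indicator vectors, and so lies in $\mathcal R$. Clearly $A+C(r)\le J(\pi)$. For a content-blind policy, $a_t$ is independent of $X_t$, so $r(x)=\bar r$.

Every reset requires a delivery, and deliveries have limiting rate $p\bar r$. By (3),

$$
D\ge\frac1{2p\bar r},\tag{6}
$$

which gives $B(r)\le2A$.

To bound $L(r)$, fix a state $x$. Let $t_1<\cdots<t_n$ be the slots of $\{1,\ldots,T\}$ in which the source is at $x$. Then $\mathbb En=\mu(x)T$. Let $F_t\ge1$ be the time from $t$ to the first delivery in $(t,T]$, with $F_t=\infty$ if there is none. Call $t_j$ a *hit* if $F_{t_j}$ is finite and the source avoids $x$ in slots $t_j+1,\ldots,t_j+F_{t_j}$. Let $K$ be the number of hits.

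*Step 1: few hits force a large AoCI.* We have $\Delta_{t_{j+1}}>\Delta_{t_j}$ unless a reset occurs in $[t_j,t_{j+1})$. A reset strictly inside this interval makes $t_j$ a hit, so at most $K$ intervals contain one.

A reset at $t_j$ itself changes the held value to $x$. Between two such resets there is a reset to another value, and hence a hit. There are thus at most $K+1$ resets of this second kind.

It follows that $\Delta_{t_1},\ldots,\Delta_{t_n}$ form at most $2K+2$ increasing runs. By (3),

$$
\mathbb E\sum_j\Delta_{t_j}\ge\frac{(\mu(x)T)^2}{4\,\mathbb EK+4}.\tag{7}
$$

*Step 2: hits require deliveries at $x$.* Condition on the other sources, all channel variables and the randomization. Then $F_t$ is a function of $X_0,\ldots,X_t$, because nothing further is learned about this source before its next delivery. Let

$$
f_v=\frac1{\mu(x)T}\sum_{t\le T}\Pr(X_t=x,\ F_t=v),\qquad b_v=\Pr(R>v).
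$$

We have $\sum_vf_v\le1$, and the Markov property gives $\mathbb EK=\mu(x)T\sum_vf_vb_v$.

If $X_t=x$ and $F_t=v$, then slot $t+v\le T$ delivers the value $x$ with probability $P^v(x,x)$. For fixed $v$, these slots are distinct. Hence $f_vP^v(x,x)\le pr_T(x)$.

Now take $u\ge1$ with $\gamma(u)\le\frac14$, and put $\beta=\frac43\max\{pr_T(x),1/u\}$. For $v\le u$, Lemma 1(a) gives $P^v(x,x)\ge\frac34$, so $f_v\le\beta$. Since $b_v$ is nonincreasing and $\beta u\ge1$,

$$
\sum_vf_vb_v\le b_u+\sum_{v\le u}f_v(b_v-b_u)\le b_u+\beta\big(\gamma(u)-ub_u\big)\le\beta\gamma(u).
$$

Insert this in (7), divide by $T$ and pass to the limit. We obtain

$$
\liminf\big\langle\Delta\,\mathbf 1\{X=x\}\big\rangle\ge\frac3{16}\,\mu(x)\,\frac{\min\{u,1/(pr(x))\}}{\gamma(u)} .
$$

Take the supremum over $u$, sum over $x$, and sum over the sensors with weights $w_i$. This gives $A\ge\frac3{16}L(r)$. ∎

### C. Proof of Lemma 3

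By (1) and (4),

$$
\langle pqg\Delta\rangle\le1,\qquad\langle pqg\Delta^2\rangle\le2\langle\Delta\rangle.\tag{8}
$$

Write $x=\hat X_t$, and classify slot $t$ as follows:

- Type 1 if $\gamma_x(\delta_t)>\frac14$.
- Type 2 if $\gamma_x(\delta_t)\le\frac14$ and $\delta_t\le1/(pr(x))$.
- Type 3 if $\gamma_x(\delta_t)\le\frac14$ and $\delta_t>1/(pr(x))$.

The type is $\mathcal G_t$-measurable. Write $\langle\Delta\rangle=Y_1+Y_2+Y_3$. Here $Y_2$ and $Y_3$ are the contributions of the slots of types 2 and 3 in which $X_t=\hat X_t$, and $Y_1$ is the rest.

*Bound on $Y_1$.* In a slot of type 1, Lemma 1(c) gives

$$
\Delta_t\le2\Delta_t\sqrt{g_t}+2\Delta_t\sqrt{g_x(\delta_t-1)} .
$$

The last term is zero if $\delta_t=1$. Otherwise slot $t-1$ had no delivery, and the term equals $2(\Delta_{t-1}+1)\sqrt{g_{t-1}}$. A slot of another type contributes $\Delta_tg_t\le2\Delta_t\sqrt{g_t}$ in conditional expectation. Thus $Y_1\le4\langle\Delta\sqrt g\rangle+2$.

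The arithmetic–geometric mean (AM–GM) inequality gives

$$
4\Delta\sqrt g\le\frac{\Delta\bar r}{6q}+\frac{24\,pqg\Delta}{p\bar r}.
$$

Using (8) and $p\bar r\le1$, we get

$$
Y_1\le\frac16\Big\langle\frac{\Delta\bar r}q\Big\rangle+\frac{26}{p\bar r}.\tag{9}
$$

*Bound on $Y_2$.* Divide $\{1,\ldots,T\}$ into gaps, each ending with a delivery or at $T$. Within a gap the held value $x$ is constant and the AoCI increases. The slots of type 2 are the first $j$ slots of the gap, for some $j\ge0$.

Suppose $j\ge1$, and let $t$ be the last slot of the gap. The definition of $\ell$ and Lemma 1(b) give $j/\ell(x)\le\gamma_x(j)\le\frac53g_t$. The sum of $\Delta^2/\ell(x)$ over the type 2 slots of the gap is therefore at most $\frac53g_t\Delta_t^2$. Let $s_t$ indicate a delivery. Summing over the gaps,

$$
\sum_{t\text{ of type 2}}\frac{\Delta_t^2}{\ell(\hat X_t)}\le\frac53\Big(\sum_{t<T}s_tg_t\Delta_t^2+\Delta_T^2\Big).
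$$

By (1), we may replace $s_tg_t$ by $e_t$ under the expectation. By (4), the expectation is then at most $\frac{10}3T\langle\Delta\rangle$. Since $\Delta\le\Delta^2/(20\ell)+5\ell$ and $Z\ge1$,

$$
Y_2\le\tfrac16\langle\Delta\rangle+5\big\langle Z\ell(X)\mathbf 1\{\text{type 2}\}\big\rangle.\tag{10}
$$

*Bound on $Y_3$.* In a slot of type 3, $\ell(x)\ge1/(pr(x)\gamma_x(\delta_t))$. Lemma 1(b) then gives $pr(x)\ell(x)g_t\ge\frac35$. If also $X_t=x$, the three numbers

$$
\frac{pqg\Delta^2}{12},\qquad\frac{\Delta\,r(X)}{6Zq},\qquad5Z\ell(X)
$$

have product at least $\Delta^3/24$. By AM–GM, their sum is at least $\Delta$. With (8), this yields

$$
Y_3\le\tfrac16\langle\Delta\rangle+\frac16\Big\langle\frac{\Delta\,r(X)}{Zq}\Big\rangle+5\big\langle Z\ell(X)\mathbf 1\{\text{type 3}\}\big\rangle.\tag{11}
$$

Add (9)–(11), subtract the finite quantity $\frac13\langle\Delta\rangle$ and multiply by 6. ∎

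### D. Proof of Theorem 1

For the AP policy and horizon $T$, put

$$
S=\sum_iw_i\langle\Delta_i\rangle,\qquad U=\sum_ic_i\langle q_i\rangle,
$$

so that its average cost is $S+U$. Fix a rate profile with $L(r)+B(r)<\infty$, and let

$$
Z(t)=\max\Big\{1,\ \frac1m\sum_jr_j(X_j(t))\Big\}.
$$

Both $\bar r$ and the random vector $\big(r_i(X_i(t))/Z(t)\big)_i$ belong to $\mathcal R$. Inequality (2) holds for all $y\in\mathcal R$ simultaneously, so it applies to both. Hence each of the first two terms in Lemma 3, summed with weights $w_i$, is at most $S-U+C(r)$.

Since $r_i\le1$, we have $Z(t)\le1+\frac1m\sum_{j\ne i}r_j(X_j(t))$. The right side is independent of $X_i(t)$ and has mean at most 2. Therefore $\sum_iw_i\langle Z\ell_i(X_i)\rangle\le2L(r)$. Lemma 3 now gives

$$
4S\le2\big(S-U+C(r)\big)+156B(r)+60L(r),
$$

that is,

$$
S+U\le C(r)+78B(r)+30L(r).\tag{12}
$$

Thus $S+U\le78V$ for every $T$. In particular $J^*$ is finite.

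Now let $\pi$ have finite cost, and take its profile from Lemma 2. By (12),

$$
J({\rm AP})\le C(r)+156A+160A\le316\,J(\pi).
$$

Also $V\le\frac{22}3A+C(r)\le\frac{22}3J(\pi)$. Taking the infimum over $\pi$ completes the proof. ∎

### E. Proof of Theorem 2

Let $\pi$ have finite cost, and take $r$, $D_i$ and $A$ from Lemma 2. Define $S$ and $U$ as in Appendix D.

*Part (a).* Fix a sensor and a state $x$, and let $\varepsilon=1-P(x,x)$. Since $P$ is doubly stochastic, $P(y,x)\le\varepsilon$ for every $y\ne x$. Hence

$$
\Pr(R>v)\ge\varepsilon(1-\varepsilon)^{v-1}\qquad\text{and}\qquad\gamma(u)\ge1-(1-\varepsilon)^u .
$$

If $\gamma(u)\le\frac14$, then $(1-\varepsilon)^u\ge\frac34$, and so $\gamma(u)\ge\frac34\varepsilon u$. Consequently, when $\varepsilon\le\frac14$,

$$
\frac1\varepsilon\le\ell(x,\rho)\le\frac4{3\varepsilon}\qquad\text{for all }\rho\in[0,1],
$$

where the lower bound comes from $u=1$. When $\varepsilon>\frac14$, we have $\ell(x,\cdot)=0$.

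The constant profile $r'_i(x)=\bar r_i$ therefore has $L(r')\le\frac43L(r)\le\frac{64}9A$. Lemma 3 with $r'$ and $Z=1$, together with (2), gives

$$
S+U\le C(r)+78B(r)+15L(r')\le C(r)+263A .
$$

Next consider the content-blind policy that draws independent sets with marginals $q(t)=\bar r$. Its update cost is $C(r)$. The first two terms on the right of Lemma 3 both equal $\langle\Delta\rangle$, so its weighted AoCI is at most $78B(r)+15L(r')$. The same bound follows.

*Part (b).* Fix a sensor and write $g(\cdot)$ for the common function $g_x(\cdot)$. Let $\sigma=p\bar r$, and let $\Gamma$ be geometric on $\{1,2,\ldots\}$ with parameter $\sigma$. Define

$$
f(\delta)=\mathbb E\,g(\delta+\Gamma),\qquad\bar g=f(0)>0,\qquad z(\delta)=g(\delta)+\bar g-f(\delta).
$$

Lemma 1(a) gives $0\le z\le2\bar g$. From $f(\delta-1)=\sigma g(\delta)+(1-\sigma)f(\delta)$ we obtain

$$
f(\delta)-f(\delta-1)=\sigma\big(\bar g-z(\delta)\big).\tag{13}
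$$

It follows that $f(\delta)\le\bar g(1+\sigma\delta)$ and $g(\delta)\le\bar g(2+\sigma\delta)$.

Under $\pi$, deliveries have limiting rate $\sigma$, and the AoI values at deliveries sum to at most $T$. By (1), the reset rate is thus at most $3\sigma\bar g$, and (3) gives $D\ge1/(6\sigma\bar g)$. Together with (6),

$$
\frac{1+\bar g}{\sigma\bar g}\le8D.\tag{14}
$$

Under the AP policy, set $\phi(\delta)=1+\bar g-f(\delta)\in[0,1+\bar g]$ and $\Phi_t=(\Delta_t-1)\phi(\delta_t-1)$. Note that $\phi(0)=1$. By (1),

$$
\mathbb E[\Phi_{t+1}\mid\mathcal G_t]=\Delta_t\big[(1-pq_t)\phi(\delta_t)+pq_t(1-g(\delta_t))\big]=\Delta_t\big[\phi(\delta_t)-pq_tz(\delta_t)\big].
$$

By (13),

$$
\mathbb E[\Phi_{t+1}\mid\mathcal G_t]-\Phi_t=\phi(\delta_t-1)-\sigma\bar g\Delta_t+(\sigma-pq_t)z(\delta_t)\Delta_t .
$$

Sum over $t$, and use $\Phi_1=0$, $\Phi_{T+1}\ge0$ and $\sigma-pq_t\le\sigma^2/(4pq_t)$. This yields

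$$
\langle\Delta\rangle\le\frac{1+\bar g}{\sigma\bar g}+\frac12\Big\langle\frac{\Delta\bar r}q\Big\rangle .
$$

By (14) and (2), $S\le8A+\frac12(S-U+C(r))$. Hence $S+U\le16A+C(r)\le16J(\pi)$.

If $g$ is nondecreasing, then $f\ge g$ and $f\ge\bar g$. Thus $z\le\bar g$, $\phi\le1$ and $g(\delta)\le\bar g(1+\sigma\delta)$. The same steps give

$$
D\ge\frac1{4\sigma\bar g}\qquad\text{and}\qquad\langle\Delta\rangle\le4D+\frac14\Big\langle\frac{\Delta\bar r}q\Big\rangle .
$$

Therefore $3S+U\le16A+C(r)$. Taking $y=0$ in (2) shows that $U\le S$, so $2(S+U)\le16J(\pi)$. ∎

### F. Proof of Theorem 3

Let

$$
\varepsilon=\frac1{156N^2},\qquad\eta=\frac\varepsilon N,\qquad\zeta=\frac{2\eta}{2N-1-\varepsilon}.
$$

Each source has states $0,1,2,3$, with the following transitions:

- State 0 moves to the alarm state 1 with probability $\varepsilon$, moves to 2 with probability $\eta$, and otherwise stays.
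- State 1 moves to 0, and state 2 moves to 3.
- State 3 moves to 0 with probability $\zeta$, and otherwise to 2.

The mean return time to 0 is $1+\varepsilon+2\eta/\zeta=2N$, so $\mu(0)=1/(2N)$. We have $\varepsilon\le\gamma_0(u)\le\varepsilon+\eta u$ for $u\ge1$. The other states have $\gamma(1)=1$, and hence $\ell=0$.

Take the profile $r_i(0)=1$ and $r_i(x)=1/(2N)$ for $x\ne0$. Then $1/(2N)\le\bar r_i\le1/N$, so $B(r)\le2N^2$. Also $L(r)\le1/(2\varepsilon)$. By (12), $J({\rm AP})\le16/\varepsilon$.

For a content-blind policy of finite cost, Lemma 2 gives a constant profile with $\sum_i\bar r_i\le1$. Choosing $u=N$ in the definition of $\ell$ and applying the Cauchy–Schwarz inequality,

$$
L(r)\ge\frac1{2N}\cdot\frac1{2\varepsilon}\sum_i\frac1{\bar r_i+1/N}\ge\frac N{8\varepsilon}.
$$

Thus $J_{\rm blind}\ge3N/(128\varepsilon)$. The ratio is at least $3N/2048>N/700$. ∎

### G. Proof of Theorem 4

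*Part (a).* Fix the source sequence, a horizon $T$ and a genie-aided policy. Let $A_T$ be the expected average AoCI of that policy, and let $k=\lceil1/(2p)\rceil$.

Divide $\{1,\ldots,T\}$ from left to right into blocks. Close a block as soon as, for every value $v$, it contains at least $k$ slots with $X_t\ne v$. The last block may be incomplete. Let $n_j$ be the length of block $j$.

For each block there is a value $v$ from which at most $k-1$ of its first $n_j-1$ slots differ. With probability at least $1-(k-1)p\ge\frac12$, the channel fails in all those slots. The first $n_j-1$ slots then contain at most one reset, so the AoCI over the block sums to at least $n_j^2/4$. Hence

$$
\sum_jn_j^2\le8TA_T,\qquad\sum_jn_j^{3/2}\le T\sqrt{8A_T},\tag{15}
$$

where the second bound uses Cauchy–Schwarz.

Under the AP policy, let $d_j$ be the AoCI at the start of block $j$. Put $y_j=\min\{1,d_j/c\}$, with $y_j=1$ if $c=0$. Given the past, a complete block contains a reset with probability at least

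$$
1-(1-py_j)^k\ge1-e^{-y_j/2}\ge y_j/3 .
$$

In that event, a cycle of length at least $d_j$ ends in the block. Such a cycle always ends in the last block, since the final cycle is cut at $T$. By (4), $\mathbb E\sum_jy_jd_j^2\le6TS$, where $S=\langle\Delta\rangle$.

The AoCI over block $j$ sums to at most $n_jd_j+n_j^2/2$. Applying AM–GM separately for $d_j\ge c$ and for $d_j<c$ gives

$$
n_jd_j\le\tfrac1{12}y_jd_j^2+3n_j^2+\tfrac43\sqrt c\,n_j^{3/2}.
$$

With (15), we get $S\le\frac12S+28A_T+\frac43\sqrt{8cA_T}$. The update cost $U$ is at most $S$, so

$$
S+U\le112A_T+\tfrac{16}3\sqrt{8cA_T}.
$$

By concavity, this inequality also holds after averaging over a random source.

Let $J'$ be the cost of the genie-aided policy, which we may assume finite. Its decision is independent of the current channel variable, so (6) holds along a subsequence of horizons. Thus

$$
J'\ge\inf_{\bar r>0}\Big[\frac1{2p\bar r}+c\bar r\Big]=\sqrt{2c/p},
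$$

which gives $\sqrt{cJ'}\le(cp/2)^{1/4}J'$. Since $\limsup A_T\le J'$ and $\frac{16}3\sqrt8\cdot2^{-1/4}<13$, the claim follows.

*Part (b).* Let the $X_t$ be i.i.d. with $\Pr(X_t=1)=\varepsilon=(cp)^{-1/2}\le\frac12$.

Consider the policy that transmits exactly when $X_t\ne\hat X_t$. Its cycle lengths are geometric, with parameters alternating between $p\varepsilon$ and $p(1-\varepsilon)$. Each cycle uses $1/p$ transmissions on average. By the renewal-reward theorem, the average AoCI is at most $1/(p\varepsilon)$ and the transmission rate is at most $2\varepsilon$. Hence $J_{\rm genie}\le3\sqrt{c/p}$.

For a destination-driven policy, $a_t$ is independent of $X_t$. With $\bar r$ as in Lemma 2, resets to the value 1 have rate at most $p\varepsilon\bar r$. Resets alternate between the two values, so (3) gives

$$
J(\pi)\ge\frac1{4p\varepsilon\bar r}+c\bar r\ge\sqrt{\frac c{p\varepsilon}}=(cp)^{1/4}\sqrt{c/p}.\qquad∎
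$$
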